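# Learning Linear Quadratic Regulators from Data with Bounded Noise: Quadratic Relative Error up to the Worst-Case Stabilization Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the design of a static Linear Quadratic Regulator with identity weights from finitely many input-state samples. The data matrix has full row rank and a bound on the norm of the noise is known, but no noise statistics are assumed. Let $\theta$ be the radius of the set of systems consistent with the data, multiplied by the optimal $\mathcal H_\infty$ level of its centre. Two semi-definite programs compute $\theta$ and, if $\theta<1$, a gain that stabilizes every consistent system with relative error at most $28\,\theta^2/(1-\theta)^2$. For static gains, no guarantee in terms of $\theta$ alone can have a larger range or be smaller by more than an absolute factor. Moreover, on each data set with $\theta<1$, the square root of the worst-case relative error is within $c\,\theta^2/(1-\theta)$ of the best that a static gain can achieve, where $c$ is absolute. Certainty equivalence, in contrast, can be destabilizing for arbitrarily small $\theta$.

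## 1 Introduction

A controller for an unknown plant can be computed from recorded inputs and states, either through an identified model or by a program posed on the data. In both cases one would like the record itself to tell whether the controller is stabilizing and how far it is from optimal. We address these questions when nothing is known about the noise except its size.

*The Linear Quadratic Regulator problem*

De Persis and Tesi (2021) gave semi-definite programs (SDPs) that compute a Linear Quadratic Regulator (LQR) from noisy data. Their main results (Theorems 2 and 3) bound the relative error by $\eta_1\eta_2-1$, plus a bias term for the regularized program. The factors $\eta_1,\eta_2$ come from inequalities of first order in the noise, and $\eta_2$ depends on the unknown optimal controller. For a third and more robust program they leave a relative error bound open. Zeng et al. (2024) showed that the first program can return the zero gain under arbitrarily small noise.

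Other work follows two lines. *Certainty equivalence* uses the LQR of the least-squares model. Dörfler et al. (2023) gave it a direct formulation, with an error linear in the inverse signal-to-noise ratio. Its error is in fact quadratic when the model error is small enough (Mania et al., 2019; Simchowitz and Foster, 2020), and it is asymptotically instance-optimal under Gaussian noise (Wagenmaker et al., 2021). See Newton et al. (2026) for recent perturbation bounds on the Riccati equation.

*Robust* designs aim to tolerate more noise. That of van Waarde et al. (2022) is feasible exactly when the data allow quadratic stabilization, but its guarantee is on the cost rather than on the distance from optimality. That of Dean et al. (2020) has a linear relative error bound. Fujinami et al. (2025) obtained a quadratic rate for a robust controller defined by a minimax problem, assuming that each uncertainty set is stabilized by the LQR of one of its members.

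*Our contribution*

We show that one convex design has both the largest worst-case noise tolerance and the quadratic rate. We assume full-rank input-state data, a known noise bound, identity weights and static gains. The results involve a single computable number $\theta$, defined in (4).

1. *Guarantee.* If $\theta<1$, the design stabilizes all consistent systems with relative error at most $28\theta^2/(1-\theta)^2$, in every dimension (Theorem 1).
2. *Matching lower bounds.* At $\theta=1$ stabilization can be impossible. Below this value, the worst case over data sets is of order $\theta^2/(1-\theta)^2$ for every method (Theorem 2).
3. *Optimality on each data set.* For $\theta<1$, no gain improves the square root of the worst-case relative error by more than $c\,\theta^2/(1-\theta)$ (Theorem 3).

No analysis of certainty equivalence can give these guarantees, since it can fail at $\theta\le1/\sqrt n$ with $n$ states (Proposition 2).

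The controller we use is classical: it is the central, or minimum-entropy, $\mathcal H_\infty$ controller (Mustafa and Glover, 1990). Our contribution is the choice of its level, the error analysis and the lower bounds.

*Outline of the paper*

Sections 2 and 3 fix the notation and introduce the programs. Section 4 proves the main guarantee and Section 5 its optimality. Section 6 treats ill-conditioned data and general weights. Section 7 compares the design with certainty equivalence on an example, and Section 8 concludes.

## 2 Notation and auxiliary facts

We write $|x|$ for the Euclidean norm, $|x|_P^2=x^\top Px$, and $\|\cdot\|$ for the spectral norm. For a matrix function $f$ on the unit circle, with normalized measure, let
$$\|f\|_p=\Big(\int\operatorname{trace}\,(f^*f)^{p/2}\Big)^{1/p},\qquad \|f\|_\infty=\operatorname{ess\,sup}\|f(\zeta)\|.$$
These norms satisfy Hölder's inequality, and $\langle\cdot,\cdot\rangle$ is the inner product of $\|\cdot\|_2$.

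The space $\mathcal H_p$ consists of the functions $f=\sum_{k\ge0}f_k\zeta^k$ with finite $p$-norm, so $\zeta$ is the unit delay. The operator $\mathcal P_+$ deletes negative powers of $\zeta$. The backward shift $\mathcal Sf=\sum_{k\geq0}f_{k+1}\zeta^k$ has norm at most $1$ on $\mathcal H_2$ and at most $2$ on $\mathcal H_p$. Operators act on matrix functions column by column.

Two classical facts are needed, only for Theorem 3.

**Fact 1** (Beurling–Lax theorem; Halmos, 1961). A nonzero closed subspace of vector-valued $\mathcal H_2$ that is invariant under multiplication by $\zeta$ equals $G\mathcal H_2$ for some $G\in\mathcal H_\infty$ with $G^*G=I$ almost everywhere. The orthogonal projection onto it is $f\mapsto G\,\mathcal P_+(G^*f)$.

**Fact 2** (M. Riesz). For even $p$, $\|\mathcal P_+f\|_p\le c_p\|f\|_p$, with $c_p$ independent of the size of the matrix $f$.

Riesz's argument applies to matrices. Let $u$ be a Hermitian trigonometric polynomial with zero mean and $v$ its conjugate function. Then $\int\operatorname{trace}(u+iv)^p=0$, and Hölder's inequality gives $2\|v\|_p^p\le(\|u\|_p+\|v\|_p)^p$. The general case follows by padding with zeros, splitting into Hermitian parts, and density.

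## 3 Problem definition and data-driven formulation

### 3.1 The Linear Quadratic Regulator problem

Consider
$$x(k+1)=Ax(k)+Bu(k)+d(k),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,$$
with performance output $z=(u,x)$. Put $\Theta=[B\ \ A]$ and $E=[0\ \ I]$. We identify a gain $K$ with $C=\begin{bmatrix}K\\ I\end{bmatrix}$. Thus the gains are the solutions of $EC=I$, and $\Theta C=A+BK$.

If $K$ stabilizes $\Theta$, its closed loop and its cost are
$$\Phi(K,\Theta)=C(I-\zeta\Theta C)^{-1},\qquad J(K,\Theta)=\|\Phi(K,\Theta)\|_2^2. \tag{1}$$
The transfer function from $d$ to $z$ is $\zeta\Phi(K,\Theta)$. The relative error and the optimal $\mathcal H_\infty$ level are
$$\mathcal E(K,\Theta)=\frac{J(K,\Theta)}{J_o(\Theta)}-1,\qquad g(\Theta)=\inf_K\|\Phi(K,\Theta)\|_\infty, \tag{2}$$
where $J_o(\Theta)=\min_KJ(K,\Theta)$ and both optimizations run over stabilizing gains. We set $\mathcal E=\infty$ if $K$ is not stabilizing, and $g=\infty$ if no gain is.

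The data are matrices $U_0,X_0,X_1$ whose $T$ columns hold inputs, states and successor states from one or several trajectories. With $W_0=\begin{bmatrix}U_0\\ X_0\end{bmatrix}$, they satisfy $X_1=\Theta_{\rm true}W_0+D_0$ for an unknown noise matrix $D_0$.

**Assumption 1.** $\operatorname{rank}W_0=n+m$, and $\|D_0\|\le\delta$ for a known $\delta$.

Define
$$\hat\Theta=X_1W_0^\dagger,\qquad S=W_0W_0^\top,\qquad N=\delta^2I-(X_1-\hat\Theta W_0)(X_1-\hat\Theta W_0)^\top.$$
Since $(X_1-\hat\Theta W_0)W_0^\top=0$, the consistent systems form a matrix ellipsoid (cf. Bisoffi et al., 2022):
$$\Sigma=\{\Theta:\|X_1-\Theta W_0\|\le\delta\}=\{\hat\Theta+\Delta:\ \Delta S\Delta^\top\preceq N\}. \tag{3}$$
It contains $\Theta_{\rm true}$ and is symmetric about $\hat\Theta$. We exclude the case $N=0$, in which the system is known exactly. Put
$$\epsilon=\max_{\Theta\in\Sigma}\|\Theta-\hat\Theta\|=\frac{\|N\|^{1/2}}{\sigma_{\min}(W_0)},\qquad g=g(\hat\Theta),\qquad \theta=\epsilon g. \tag{4}$$
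When $g$ is finite we also write $h=J_o(\hat\Theta)^{1/2}$.

### 3.2 A data-driven SDP formulation

For $s\ge0$, impose on $Q\in\mathbb R^{T\times n}$ and $Y=Y^\top$ the constraints
$$Y=X_0Q,\qquad Q=W_0^\dagger W_0Q,\qquad 
\begin{bmatrix}Y&(X_1Q)^\top&(W_0Q)^\top\\ X_1Q&Y-sI&0\\ W_0Q&0&I\end{bmatrix}\succeq0. \tag{5}$$
The second constraint is taken from Dörfler et al. (2023). We use two SDPs.

- **(P1)** Maximize $s$ over $(s,Q,Y)$ subject to (5).
- **(P2)** For fixed $s$, maximize $\operatorname{trace}Y$ subject to (5), and return $K=U_0QY^{-1}$.

**Proposition 1.** Let Assumption 1 hold. The optimal value of (P1) is $g^{-2}$. If $0<s<g^{-2}$, then (P2) has a unique solution. Its gain stabilizes $\hat\Theta$, and $\Phi=\Phi(K,\hat\Theta)$ satisfies $\|\Phi\|_\infty^2\le1/s$ and
$$\max\Big\{\operatorname{trace}Y^{-1},\ \|\Phi\|_2^2+\frac s2\|\Phi\|_4^4\Big\}\le\frac{h^2}{1-sg^2}. \tag{6}$$

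This is a form of the Toeplitz corona theorem (Arveson, 1975) and of the theory of its central solution (Frazho et al., 2014). The $\mathcal H_2$ part of (6) is an estimate of the type of Kaftal et al. (1992). We give a full proof, through two lemmas, because we need the construction and the fourth-order term.

The substitution $V=W_0Q$ is a bijection that turns (5) into the case $\Theta=\hat\Theta$ of
$$Y=Y^\top=EV,\qquad \begin{bmatrix}Y&(\Theta V)^\top&V^\top\\ \Theta V&Y-sI&0\\ V&0&I\end{bmatrix}\succeq0. \tag{7}$$

**Lemma 1.** Let $s>0$ and let $(Y,V)$ satisfy (7). Then $P=Y^{-1}\succ0$, and the gain $C=VP$ satisfies
$$|\Theta Cx+w|_P^2-|x|_P^2+|Cx|^2\le|w|^2/s\quad\text{for all }x,w. \tag{8}$$
It has $\|\Phi(K,\Theta)\|_\infty^2\le1/s$. If $\|\Delta\|^2<s$, it stabilizes $\Theta+\Delta$ with
$$J(K,\Theta+\Delta)\le\frac{\operatorname{trace}P}{1-\|\Delta\|^2/s}.$$

*Proof.* See the appendix. ∎

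Define an operator on $\mathcal H_2$, and its adjoint, by
$$\mathcal M_\Theta f=(E-\zeta\Theta)f,\qquad \mathcal M_\Theta^*\lambda=E^\top\lambda-\Theta^\top\mathcal S\lambda .$$
Let $\sigma(\Theta)=\inf_{\lambda\ne0}\|\mathcal M_\Theta^*\lambda\|_2/\|\lambda\|_2$. Every stable closed loop satisfies $\mathcal M_\Theta\Phi(K,\Theta)=I$, where $I$ is the constant function.

**Lemma 2.** Write $\mathcal M=\mathcal M_\Theta$ and let $0\le s<\sigma(\Theta)^2$. Define
$$\Lambda=(\mathcal M\mathcal M^*-s)^{-1}I,\qquad Z=\mathcal M^*\Lambda,\qquad \Omega=\mathcal MZ=I+s\Lambda .$$

(a) $\Lambda_0\succ0$, the matrix $F=\Theta Z_0$ is Schur, and $\Lambda=\Lambda_0(I-\zeta F)^{-1}$. The matrix $C=Z_0\Omega_0^{-1}$ is a stabilizing gain, and its closed loop $\Phi$ satisfies $\Phi\Omega=Z$. The pair $Y=\Lambda_0^{-1}+sI$, $V=CY$ satisfies (7).

(b) On the unit circle,
$$Z^*Z=s\Lambda^*\Lambda+\Lambda+\Lambda^*-\Lambda_0,\qquad \Omega^*\Omega-sZ^*Z=\Omega_0. \tag{9}$$

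(c) If $s>0$, then $\|\Phi\|_2^2+\frac s2\|\Phi\|_4^4\le\operatorname{trace}\Lambda_0$.

(d) If $s>0$, every solution $(Y',V')$ of (7) has $Y'\preceq Y$, with equality only if $V'=V$.

*Proof.* See the appendix. ∎

We record two consequences. First,
$$\sigma(\Theta)=1/g(\Theta). \tag{10}$$
Indeed, any stable closed loop $\Phi$ gives $\|\lambda\|_2^2=\langle\mathcal M^*\lambda,\Phi\lambda\rangle\le\|\mathcal M^*\lambda\|_2\|\Phi\|_\infty\|\lambda\|_2$, so $\sigma(\Theta)\ge1/g(\Theta)$. Conversely, Lemmas 1 and 2(a) give $g(\Theta)^2\le1/s$ whenever $0<s<\sigma(\Theta)^2$.

Second, let $\Theta$ be stabilizable and denote by $\Phi_\Theta,\Lambda_\Theta$ the functions of Lemma 2 for $s=0$. Then $\Phi_\Theta=\mathcal M_\Theta^*\Lambda_\Theta$ is the minimum-norm solution of $\mathcal M_\Theta\Phi=I$. It is therefore the closed loop of the LQR, and $(\Lambda_\Theta)_0$ is the Riccati matrix. It is also the orthogonal projection of every stable closed loop onto the range of $\mathcal M_\Theta^*$. Hence, for stabilizing $K$,
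$$\begin{aligned}J_o(\Theta)&=\langle I,(\mathcal M_\Theta\mathcal M_\Theta^*)^{-1}I\rangle,\\ J(K,\Theta)-J_o(\Theta)&=\|\Phi(K,\Theta)-\Phi_\Theta\|_2^2=\min_\lambda\|\Phi(K,\Theta)-\mathcal M_\Theta^*\lambda\|_2^2 .\end{aligned} \tag{11}$$
We abbreviate $\hat\Phi=\Phi_{\hat\Theta}$ and $\hat\Lambda=\Lambda_{\hat\Theta}$.

*Proof of Proposition 1.* The constraints are feasible for $s=0$, with $Q=0$. By Lemma 1 they are infeasible for $s>g^{-2}$. By (10) and Lemma 2(a) they are feasible for $s<g^{-2}$.

Lemma 2(d) identifies the unique solution of (P2), and Lemma 1 gives the $\mathcal H_\infty$ bound. Since $Y^{-1}\preceq\Lambda_0$, Lemma 2(c) bounds both terms in (6) by $\operatorname{trace}\Lambda_0=\langle I,(\mathcal M\mathcal M^*-s)^{-1}I\rangle$. Finally, $\mathcal M\mathcal M^*-s\succeq(1-sg^2)\mathcal M\mathcal M^*$, so this trace is at most $h^2/(1-sg^2)$. ∎

## 4 Data-driven solution with noisy data

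The design has two steps. Solve (P1) to obtain $g$ and $\theta$. If $\theta<1$, solve (P2) with
$$s=\gamma^{-2},\qquad \gamma=\tfrac12\big(g+1/\epsilon\big). \tag{12}$$
The level $\gamma$ lies halfway between the smallest achievable level and the largest one that ensures robust stability. Call the resulting gain $\overline K$, and let $\overline\Phi=\Phi(\overline K,\hat\Theta)$. Note that
$$\epsilon\gamma=\frac{1+\theta}2,\qquad r:=sg^2=\frac{4\theta^2}{(1+\theta)^2},\qquad 1-r=\frac{(1-\theta)(1+3\theta)}{(1+\theta)^2}. \tag{13}$$

### 4.1 Stability and performance analysis

We first bound the relative error by a distance to $\hat\Phi$, and then estimate that distance. In the next two lemmas, $\theta<1$ and $\Theta=\hat\Theta+\Delta$ with $\|\Delta\|\le\epsilon$.

**Lemma 3.** We have $g(\Theta)\le g/(1-\theta)$ and
$$\frac h{1+\theta}\le J_o(\Theta)^{1/2}\le\frac h{1-\theta}. \tag{14}$$
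Every $K$ that stabilizes $\Theta$ satisfies
$$\mathcal E(K,\Theta)^{1/2}\le(1+\theta)\Big(\theta+\frac{\|\Phi(K,\Theta)-\hat\Phi\|_2}h\Big). \tag{15}$$

*Proof.* Write $\mathcal M=\mathcal M_{\hat\Theta}$. By (10),
$$\|(\mathcal M_\Theta^*-\mathcal M^*)\lambda\|_2\le\epsilon\|\lambda\|_2\le\theta\|\mathcal M^*\lambda\|_2 .$$
Thus $(1-\theta)^2\mathcal M\mathcal M^*\preceq\mathcal M_\Theta\mathcal M_\Theta^*\preceq(1+\theta)^2\mathcal M\mathcal M^*$. Together with (10) and (11), this gives the first two claims.

Taking $\lambda=\hat\Lambda$ in the same estimate gives $\|\mathcal M_\Theta^*\hat\Lambda-\hat\Phi\|_2\le\theta h$. Insert $\lambda=\hat\Lambda$ in (11) and use (14) to obtain (15). ∎

**Lemma 4.** The gain $\overline K$ stabilizes $\Theta$, and
$$J(\overline K,\Theta)\le\frac{4h^2}{3(1-\theta)^2}. \tag{16}$$
If $\theta\le1/3$, then also
$$\|\Phi(\overline K,\Theta)-\hat\Phi\|_2\le\frac{2\sqrt3\,\theta}{1-\theta}\,h. \tag{17}$$

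*Proof.* Since $\epsilon\gamma<1$, Lemma 1 gives stability. With (6) and (13) it also gives
$$J(\overline K,\Theta)\le\frac{h^2}{(1-\epsilon^2\gamma^2)(1-r)}=\frac{4(1+\theta)^2h^2}{(1-\theta)^2(3+\theta)(1+3\theta)}.$$
As $(3+\theta)(1+3\theta)\ge3(1+\theta)^2$, this proves (16).

For (17), we use the perturbation identity for closed loops (cf. Dean et al., 2020), which follows from (1):
$$\Phi(\overline K,\Theta)=\overline\Phi(I-\zeta\Delta\overline\Phi)^{-1}=\overline\Phi+\zeta\,\overline\Phi\Delta\overline\Phi\,(I-\zeta\Delta\overline\Phi)^{-1}. \tag{18}$$
Since $\|\Delta\overline\Phi\|_\infty\le(1+\theta)/2$, the inverse has $\infty$-norm at most $2/(1-\theta)$. Put
$$e_1=\|\overline\Phi-\hat\Phi\|_2,\qquad e_2=\sqrt{s/2}\,\|\overline\Phi\|_4^2 .$$
Hölder's inequality yields
$$\|\Phi(\overline K,\Theta)-\hat\Phi\|_2\le e_1+\frac{2\epsilon}{1-\theta}\|\overline\Phi\|_4^2=e_1+\sqrt2\,\frac{1+\theta}{1-\theta}\,e_2 .$$
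By (11), $e_1^2=\|\overline\Phi\|_2^2-h^2$. Hence (6) gives
$$e_1^2+e_2^2\le\frac{r}{1-r}h^2=\frac{4\theta^2h^2}{1+2\theta-3\theta^2}.$$
By the Cauchy–Schwarz inequality,
$$\|\Phi(\overline K,\Theta)-\hat\Phi\|_2^2\le\frac{4\theta^2h^2}{(1-\theta)^2}\cdot\frac{3+2\theta+3\theta^2}{1+2\theta-3\theta^2}.$$
The last fraction is at most $3$ for $\theta\le1/3$. ∎

The two lemmas give the main result.

**Theorem 1.** Let Assumption 1 hold and let $\theta<1$. Then $\overline K$ stabilizes every $\Theta\in\Sigma$, in particular $\Theta_{\rm true}$, and
$$\frac{J(\overline K,\Theta)-J_o(\Theta)}{J_o(\Theta)}\le28\,\frac{\theta^2}{(1-\theta)^2}\qquad\text{for all }\Theta\in\Sigma. \tag{19}$$

*Proof.* Stability is part of Lemma 4. If $\theta\le1/4$, then (15) and (17) give
$$\mathcal E(\overline K,\Theta)^{1/2}\le\frac\theta{1-\theta}\big(1-\theta^2+2\sqrt3(1+\theta)\big).$$
The bracket increases on $[0,1/4]$ and is below $5.27<\sqrt{28}$ at $\theta=1/4$.

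If $\theta\ge1/4$, then (14) and (16) give
$$\mathcal E(\overline K,\Theta)\le\frac{4(1+\theta)^2}{3(1-\theta)^2}-1=\frac{1+14\theta+\theta^2}{3(1-\theta)^2}\le\frac{73\,\theta^2}{3(1-\theta)^2}.$$
In both cases (19) follows. ∎

### 4.2 Discussion

The hypothesis and the bound in Theorem 1 can both be computed from the data and $\delta$. Neither involves the unknown optimal controller, and there is no bias term.

The decisive step is the estimate of $\overline\Phi\Delta\overline\Phi$ in (18). The usual bound $\epsilon\|\overline\Phi\|_\infty\|\overline\Phi\|_2$, combined with $\|\overline\Phi\|_\infty\le\gamma$, does not tend to zero with $\theta$. The bound $\epsilon\|\overline\Phi\|_4^2$ is of order $\theta h$, because of the fourth-order term in (6).

To compare with earlier work, we restate the result in terms of the true system. Let $g_o=g(\Theta_{\rm true})$, let $P_o$ be its Riccati matrix, and let $\mathrm{SNR}=\sigma_{\min}(W_0)/\delta$.

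**Corollary 1.** Let Assumption 1 hold and let $\mathrm{SNR}>2g_o$. Then $\theta<1$ and
$$\mathcal E(\overline K,\Theta_{\rm true})\le28\Big(\frac{g_o}{\mathrm{SNR}-2g_o}\Big)^2 .$$
Moreover, $g_o\le2\|P_o\|$.

*Proof.* The function $\sigma$ is $1$-Lipschitz, so $1/g\ge1/g_o-\epsilon$ by (10). Also $\epsilon\le1/\mathrm{SNR}$. Therefore $\theta<1$ and $\theta/(1-\theta)=\epsilon/(1/g-\epsilon)\le g_o/(\mathrm{SNR}-2g_o)$.

For the last claim, apply Lemma 2 to $\Theta_{\rm true}$ with $s=0$. Then $\Lambda=P_oE\Phi$, and (9) gives $\|\Phi\|_\infty^2\le2\|P_o\|\|\Phi\|_\infty$. ∎

In particular, $\mathrm{SNR}\ge8\|P_o\|$ gives an excess cost of at most $448\,n\|P_o\|^3/\mathrm{SNR}^2$. Simchowitz and Foster (2020) require a model error $\Delta$ of order $\|P_o\|^{-5}$ and obtain $142\|P_o\|^8\|\Delta\|_F^2$. Over the ball of radius $1/\mathrm{SNR}$, the maximum of their bound is $142\,n\|P_o\|^8/\mathrm{SNR}^2$. For a particular $\Delta$ of low rank, their bound can have a better dependence on $n$.

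## 5 Optimality of the solution

### 5.1 Lower bounds

Any $\hat\Theta$ and $\epsilon>0$ arise from $n+m$ one-step experiments with $W_0=I$, $X_1=\hat\Theta$ and $\delta=\epsilon$. The set $\Sigma$ is then the ball of radius $\epsilon$ about $\hat\Theta$, and each of its members could have produced the data. We call such data *ball data*.

**Theorem 2.**

(i) There are ball data with $\theta=1$ for which no gain stabilizes all of $\Sigma$.

(ii) For every $t\in(0,1)$ there are ball data with $n=m\le2$ and $\theta\le t$ for which every gain $K$ satisfies
$$\sup_{\Theta\in\Sigma}\mathcal E(K,\Theta)\ge\frac1{1200}\,\frac{t^2}{(1-t)^2}.$$

*Proof.* Let $n=m=1$ and $\hat\Theta=[1\ \ a]$. For a gain $k$, the largest modulus of the closed-loop pole over $\Sigma$ is $|a+k|+\epsilon\sqrt{1+k^2}$. Also,
$$g=\inf_{|a+k|<1}\frac{\sqrt{1+k^2}}{1-|a+k|}.$$
If $\epsilon=1/g$, that modulus is at least $1$ for every $k$. This proves (i).

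*Part (ii) for $t\le0.99$.* In the same example, take $a>1$ and $\epsilon=t/\sqrt{1+a^2}$. The gain $k=-a$ shows that $\theta\le t$. A gain that stabilizes $\hat\Theta$ has $|k|>a-1$. On some member of $\Sigma$ it therefore gives a pole of modulus at least $\epsilon(a-1)$, and a cost of at least
$$\frac{(a-1)^2}{1-\epsilon^2(a-1)^2}.$$
Deadbeat control gives $J_o\le1+(a+\epsilon)^2/(1-\epsilon)^2$ on all of $\Sigma$. The resulting lower bound on $\sup_\Sigma\mathcal E$ does not depend on $k$. As $a\to\infty$ it tends to
$$\frac{t^2}{1-t^2}\ge\frac{t^2}{200(1-t)^2},$$
so a large $a$ suffices.

*Part (ii) for $t>0.99$.* Let $\eta=1-t$, $n=m=2$, and $\hat\Theta=[\eta I\ \ A]$, with
$$A=I+\eta\begin{bmatrix}1&-1\\1&1\end{bmatrix},\qquad \epsilon=\eta-2\eta^2 .$$
The matrix $A$ is a rotation multiplied by $a$, where $a^2=1+2\eta+2\eta^2$. The deadbeat gain gives
$$g^2\le1+a^2/\eta^2\le\eta^{-2}(1-\eta)^{-2}.$$
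Hence $\theta\le(1-2\eta)/(1-\eta)\le t$.

We may assume that $K$ stabilizes all of $\Sigma$. Put $\kappa=\|K\|$. The system with input matrix $2\eta^2I$ belongs to $\Sigma$, so $A+2\eta^2K$ is Schur. This forces $2\eta^2\kappa>a-1\ge\eta$.

Choose unit vectors $y,v$ with $Ky=\kappa v$, and consider
$$\Theta_v=[\eta I-\epsilon vv^\top\ \ A]\in\Sigma .$$
Then $\Theta_vCy=y+e$, where $|e|\le\sqrt2\,\eta+2\eta^2\kappa\le5\eta^2\kappa$. Let $O=C^\top C+(\Theta_vC)^\top O\,\Theta_vC$, so that $J(K,\Theta_v)=\operatorname{trace}O$. Evaluating this equation at $y$ gives
$$\kappa^2\le|Cy|^2\le-2e^\top Oy\le2|e|\operatorname{trace}O .$$
Therefore
$$J(K,\Theta_v)\ge\frac{\kappa}{10\eta^2}\ge\frac1{20\eta^3}. \tag{20}$$

It remains to bound $J_o(\Theta_v)$. Rotations commute with $A$, so we may rotate states and inputs until the input matrix is $\operatorname{diag}(\eta,2\eta^2)$. The gain $K'=\begin{bmatrix}-4&-3\\0&0\end{bmatrix}$ gives the closed-loop matrix $(1-\eta)I+\eta L$, where
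$$L=\begin{bmatrix}-2&-4\\1&2\end{bmatrix},\qquad L^2=0 .$$
Its $k$-th power is $(1-\eta)^kI+k\eta(1-\eta)^{k-1}L$. Moreover, $\|C'\|_F^2=27$, $\|C'L\|_F^2=150$ and $\operatorname{trace}(C'^\top C'L)=-50<0$. With $q=(1-\eta)^2$ we have $1-q\ge1.99\eta$, so
$$J_o(\Theta_v)\le\frac{27}{1-q}+\frac{150\eta^2(1+q)}{(1-q)^3}\le\frac{52}\eta .$$
With (20) and $\eta<0.01$, this gives
$$\mathcal E(K,\Theta_v)\ge\frac1{1040\eta^2}-1\ge\frac1{1200\eta^2}. \qquad ∎$$

Theorems 1 and 2 determine the minimax relative error over data sets with $\theta\le t$. It is of order $t^2/(1-t)^2$ on the whole interval $0<t<1$.

### 5.2 Optimality on each data set

A given data set may be much easier than the worst one. The next result shows that the design adapts to this, with leading constant one.

**Theorem 3.** There is an absolute constant $c$ such that, whenever Assumption 1 holds and $\theta<1$,
$$\sup_{\Theta\in\Sigma}\mathcal E(\overline K,\Theta)^{1/2}\le\inf_K\sup_{\Theta\in\Sigma}\mathcal E(K,\Theta)^{1/2}+\frac{c\,\theta^2}{1-\theta}.$$

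The proof compares two systems placed symmetrically about $\hat\Theta$, a standard device in set-membership estimation (Milanese and Vicino, 1991). The difficulty here is that a competing gain comes with no $\mathcal H_\infty$ bound.

Write $a\lesssim b$ if $a\le c'b$ for an absolute constant $c'$. Put $\nu_p=g(h/g)^{2/p}$, so that $\nu_2=h$ and $\nu_{2p}^2=g\nu_p$. Fix $\Delta$ with $\hat\Theta+\Delta\in\Sigma$, and define
$$\Theta_\pm=\hat\Theta\pm\Delta\in\Sigma,\qquad \Phi_\pm=\Phi_{\Theta_\pm},\qquad H=\zeta\Phi_+\Delta\Phi_--\tfrac12(\Phi_+-\Phi_-).$$

**Lemma 5.** There is an absolute $\theta_0\in(0,1/4]$ such that, for $\theta\le\theta_0$,
$$\|\Phi_\pm\|_4\lesssim\nu_4,\qquad \|H\|_p\lesssim\theta\nu_p\ \ (p=2,4),\qquad \|\Phi(\overline K,\Theta_+)-\Phi_+-H\|_2\lesssim\theta^2h .$$

*Proof.* See the appendix. ∎

*Proof of Theorem 3.* For $\theta>\theta_0$ the claim follows from Theorem 1. Let $\theta\le\theta_0$. By Lemma 5, (11) and (14),
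$$\mathcal E(\overline K,\Theta_+)^{1/2}-\|H\|_2/h\lesssim\theta^2. \tag{21}$$

Let $K$ be any gain that stabilizes both $\Theta_\pm$. Write its closed loops as $\Psi_\pm=\Phi_\pm+R_\pm$, and let $\rho=\max_\pm\|R_\pm\|_2$. The resolvent identity gives $\Psi_+-\Psi_-=2\zeta\Psi_+\Delta\Psi_-$, that is,
$$H=\tfrac12(R_+-R_-)-\zeta\big(R_+\Delta\Phi_-+\Phi_+\Delta R_-+R_+\Delta R_-\big). \tag{22}$$

The last product is controlled only in the $1$-norm, so we test (22) against a bounded function. Obtain $\tilde H(\zeta)$ from $H(\zeta)$ by replacing each singular value larger than $g$ with zero. Then $\|\tilde H\|_\infty\le g$, $\|\tilde H\|_p\le\|H\|_p$, $\langle H,\tilde H\rangle=\|\tilde H\|_2^2$, and
$$\|H-\tilde H\|_2\le\|H\|_4^2/g\lesssim\theta^2h .$$
Pairing (22) with $\tilde H$ and using Hölder's inequality gives
$$\begin{aligned}\|\tilde H\|_2^2&\le\rho\|\tilde H\|_2+\epsilon\rho\big(\|\Phi_+\|_4+\|\Phi_-\|_4\big)\|H\|_4+\epsilon g\rho^2\\ &\le\rho\|\tilde H\|_2+c'\theta^2h\rho+\theta\rho^2 .\end{aligned}$$
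If $\|\tilde H\|_2>\rho$, division by $\|\tilde H\|_2$ gives
$$\|\tilde H\|_2-\rho\le c'\theta^2h+\theta\|\tilde H\|_2\lesssim\theta^2h .$$
In either case, $\|H\|_2-\rho\lesssim\theta^2h$.

By (11) and (14), $\max_\pm\mathcal E(K,\Theta_\pm)^{1/2}\ge(1-\theta)\rho/h$. Since $\|H\|_2\lesssim\theta h$, it follows that
$$\|H\|_2/h-\max_\pm\mathcal E(K,\Theta_\pm)^{1/2}\lesssim\theta^2 .$$
Add (21), then take the supremum over $\Delta$ and the infimum over $K$. ∎

## 6 Ill-conditioned data, general weights and nonlinear systems

### 6.1 Ill-conditioned data

If $\Sigma$ is elongated, stabilization may be possible although $\theta\ge1$. This case can be handled by weighting, which plays the role of the soft constraint of De Persis and Tesi (2021). For $\alpha,\beta\ge0$ put
$$\Gamma=(I+\alpha S^{-1})^{1/2},\qquad \Upsilon=(I+\beta N)^{1/2},\qquad \epsilon_{\alpha\beta}^2=\frac{\|N\|}{(1+\beta\|N\|)(\sigma_{\min}(W_0)^2+\alpha)}.$$
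Run the design with $(X_0,X_1,W_0)$ in (5) replaced by $(\Upsilon^{-1}X_0,\Upsilon^{-1}X_1,\Gamma W_0)$ and with $\epsilon$ replaced by $\epsilon_{\alpha\beta}$. Let $\theta_{\alpha\beta}$ be the resulting value of $\theta$. If it is below one, return $\overline K=U_0Q(X_0Q)^{-1}$, formed with the original data.

**Corollary 2.** Let Assumption 1 hold.

(i) If $\theta_{\alpha\beta}<1$, then $\overline K$ stabilizes every $\Theta\in\Sigma$ and
$$J(\overline K,\Theta)\le\Big(1+\frac{28\,\theta_{\alpha\beta}^2}{(1-\theta_{\alpha\beta})^2}\Big)\|\Gamma\Phi_\Theta\Upsilon\|_2^2 .$$

(ii) We have $\theta_{\alpha\beta}<1$ for some $\alpha,\beta$ if and only if some gain stabilizes $\Sigma$ with a common quadratic Lyapunov function.

*Proof.* The proof of Theorem 1 uses only that the gains are the solutions of $EC=I$, that $X_0=EW_0$, and that $\|\Delta\|\le\epsilon$. It therefore applies with $(E,\Theta,C)$ replaced by
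$$(\Upsilon^{-1}E\Gamma^{-1},\ \Upsilon^{-1}\Theta\Gamma^{-1},\ \Gamma C\Upsilon),$$
which turns each closed loop $\Phi$ into $\Gamma\Phi\Upsilon$.

From (3) and $\Gamma^{-2}\preceq S/(\sigma_{\min}(W_0)^2+\alpha)$ we get $\|\Upsilon^{-1}\Delta\Gamma^{-1}\|\le\epsilon_{\alpha\beta}$. The optimal weighted cost is at most $\|\Gamma\Phi_\Theta\Upsilon\|_2^2$, and the weighted cost of any gain is at least $J$. This proves (i). Inequality (8) supplies the common Lyapunov function in (ii).

For the converse we use a known equivalence (Packard and Doyle, 1990). The matrices $A_c+L\,\Xi R$, with $\Xi$ real and $\|\Xi\|\le1$, share a quadratic Lyapunov function if and only if $A_c$ is Schur and $\|R(I-\zeta A_c)^{-1}L\|_\infty<1$.

Since $\Sigma=\{\hat\Theta+N^{1/2}\Xi S^{-1/2}:\|\Xi\|\le1\}$, some closed loop $\Phi$ of $\hat\Theta$ has $\|S^{-1/2}\Phi N^{1/2}\|_\infty<1$. As $\alpha,\beta\to\infty$, the upper bound $\epsilon_{\alpha\beta}\|\Gamma\Phi\Upsilon\|_\infty$ on $\theta_{\alpha\beta}$ converges to this norm. ∎

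For $\alpha=1$ and $\beta=0$, the last factor in (i) is $J_o(\Theta)+\|W_0^\dagger\Phi_\Theta\|_2^2$. The second term is the smallest value of the bias $\operatorname{trace}V_o$ in Theorem 3 of De Persis and Tesi (2021). We thus obtain a bound of the same form, with $\eta_1\eta_2$ replaced by a computable factor of second order.

If their stability condition holds for all noise matrices compatible with the data, it provides a common Lyapunov function. By (ii), such data are covered for suitable $\alpha,\beta$. We do not claim that the bias in (i) is optimal.

### 6.2 General weights and nonlinear systems

For weights $W_u,W_x\succ0$, use the same substitution with $\Gamma=\operatorname{diag}(W_u,W_x)^{1/2}$, $\Upsilon=I$ and $\epsilon=\max_\Sigma\|\Delta\Gamma^{-1}\|$. Theorem 1 then holds for the weighted cost.

Nothing was assumed about the origin of $D_0$. As in De Persis and Tesi (2021), it may include the Taylor remainder of a smooth nonlinear system near a known equilibrium. If $\delta$ also bounds this remainder, Theorem 1 applies to the linearization.

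## 7 Comparison with certainty equivalence

The design uses $\delta$, and the following example shows that this cannot be avoided. Ball data are fitted exactly by $\hat\Theta$. A method that ignores $\delta$ and is exact on noise-free data must therefore return the LQR of $\hat\Theta$.

**Proposition 2.** For every $n\ge2$ there are ball data with $m=1$ and $\theta\le1/\sqrt n$ such that the LQR of $\hat\Theta$ fails to stabilize a member of $\Sigma$.

On the same data, Theorem 1 gives $\mathcal E(\overline K,\Theta)\le28/(\sqrt n-1)^2$ throughout $\Sigma$.

*Proof.* Let $\hat\Theta=[B\ \ A]$ with $A=\operatorname{diag}(a_i)$, $a_i=1+\tau^i$, and $B=b\mathbf 1$, where $\mathbf 1$ is the vector of ones. Let $\epsilon=b/(2\sqrt n)$. We choose $\tau>0$ small and then $b>0$ small.

*The value of $\theta$.* Define $G$ by $AGA-G=\mathbf 1\mathbf 1^\top-I/2$, and let $D=\operatorname{diag}(a_i^2-1)^{1/2}$. As $\tau\to0$, we have $DGD\to I/2$ and $D\to0$. Fix $\tau\in(0,1)$ so that $G\succ I/4$.

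Take $Y=b^2G$ and $s=b^2/4$. By a Schur complement and minimization over $K$, (7) is feasible if
$$G^{-1}\succeq b^2I+A\,(G-I/4+\mathbf 1\mathbf 1^\top)^{-1}A .$$
This holds for small $b$, because $AGA\prec G-I/4+\mathbf 1\mathbf 1^\top$. Hence $g\le2/b$ and $\theta\le1/\sqrt n$.

*The LQR.* Let $P$ be the Riccati matrix of $\hat\Theta$ and $F$ its optimal closed-loop matrix. The Riccati equation $P=I+A(P^{-1}+BB^\top)^{-1}A$ implies $AP^{-1}A\preceq P^{-1}+BB^\top$. The diagonal of this inequality shows that $P^{-1}\to0$ as $b\to0$.

Also $P=I+APF$, so $F$ is similar to $A^{-1}(I-P^{-1})$. With $c_i=1/a_i$, it follows that
$$p(\zeta):=\det(I-\zeta F)\to\prod_i(1-c_i\zeta)\quad\text{as }b\to0 .$$

Let $\phi_j$ be the $j$-th entry of the first row of $\hat\Phi$. Then $p\phi_j$ is a polynomial of degree less than $n$. Row $i$ of $(E-\zeta\hat\Theta)\hat\Phi=I$, evaluated at $\zeta=c_i$, shows that $\phi_j(c_i)=0$ for $i\ne j$ and $\phi_j(c_j)=-1/(bc_j)$. Lagrange interpolation gives
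$$b|\phi_j(1)|=\frac{|p(c_j)|}{c_j|p(1)|}\prod_{i\ne j}\frac{1-c_i}{|c_j-c_i|}\ \longrightarrow\ \frac{1+c_j}{c_j}\prod_{i\ne j}\frac{1-c_ic_j}{|c_j-c_i|}>2 .$$
For small $b$, therefore, $\|\hat\Phi(1)\|>2\sqrt n/b=1/\epsilon$.

A real rank-one $\Delta$ of norm $1/\|\hat\Phi(1)\|<\epsilon$ makes $I-\Delta\hat\Phi(1)$ singular. On $\hat\Theta+\Delta$, the LQR of $\hat\Theta$ then gives a closed-loop eigenvalue equal to $1$. ∎

## 8 Concluding remarks

For static state feedback designed from full-rank data with a known noise bound, robustness and accuracy are compatible. Two SDPs reach the worst-case stabilization threshold $\theta=1$ and attain the minimax order of the relative error everywhere below it. On each data set with $\theta<1$, they also attain the best possible square root of the worst-case relative error, up to $c\,\theta^2/(1-\theta)$.

We have not optimized the constants $28$ and $1/1200$, nor computed $c$. Singular state weights, output feedback, and the optimal error for ill-conditioned data with $\theta\ge1$ remain open here.

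## Appendix

*Proof of Lemma 1.* From (7), $Y\succeq sI\succ0$ and $EC=I$. Let $x^+=\Theta Cx+w$. Evaluating the matrix in (7) at the vector $(Px,-Px^+,-Cx)$ gives
$$0\le|x|_P^2-|x^+|_P^2-|Cx|^2+2w^\top Px^+-s|Px^+|^2 .$$
The last two terms sum to at most $|w|^2/s$, which proves (8).

For $w=\Delta Cx$ we obtain
$$|x^+|_P^2-|x|_P^2\le-(1-\|\Delta\|^2/s)|Cx|^2 .$$
Since $C$ is injective, this proves stability. Summing over time and over the initial states in an orthonormal basis gives the cost bound. Summing (8) from the zero state, with square-summable $w$, gives the $\mathcal H_\infty$ bound. ∎

*Proof of Lemma 2.* (a) The operator $\mathcal M\mathcal M^*-s$ is positive and invertible, and it preserves real coefficients. Hence $\Lambda_0$ is real, symmetric and positive definite. The equation $\mathcal MZ=\Omega$ reads
$$EZ_0=\Omega_0,\qquad EZ_{k+1}=\Theta Z_k+s\Lambda_{k+1}\quad(k\ge0).$$
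Since $\mathcal S$ commutes with $\mathcal M^*$, these equations show that $(\mathcal M\mathcal M^*-s)\mathcal S\Lambda$ is the constant $F=\Theta Z_0$. Thus $\mathcal S\Lambda=\Lambda F$, so that $\Lambda_k=\Lambda_0F^k$ and $Z_k=Z_0F^k$. As $\Lambda\in\mathcal H_2$, the matrix $F$ is Schur.

From $Z_0=E^\top\Lambda_0-\Theta^\top\Lambda_0F$ we obtain
$$Z_0^\top Z_0=\Omega_0\Lambda_0-F^\top\Lambda_0F. \tag{23}$$
We have $EC=I$, $Y=\Omega_0\Lambda_0^{-1}$ and $V=Z_0\Lambda_0^{-1}$. Multiplying (23) by $\Lambda_0^{-1}$ on both sides gives
$$V^\top V=Y-(\Theta V)^\top(Y-sI)^{-1}\Theta V,$$
which implies (7). The gain is stabilizing by Lemma 1 if $s>0$, and because $\Theta C=F$ if $s=0$. Finally,
$$\Omega=(E-\zeta\Theta)Z=(I-\zeta\Theta C)\,\Omega_0(I-\zeta F)^{-1}, \tag{24}$$
so $\Phi\Omega=Z$.

(b) Let $R=(I-\zeta F)^{-1}$, so that $\zeta FR=R-I$. On the unit circle, (23) gives
$$Z^*Z=R^*(\Lambda_0+s\Lambda_0^2)R-(R-I)^*\Lambda_0(R-I).$$
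This is the first identity in (9). The second follows by expanding $\Omega^*\Omega$.

(c) By (9), $I-s\Phi^*\Phi=\Omega^{-*}\Omega_0\Omega^{-1}\succ0$. By (24), $\det\Omega$ has no zeros or poles in the closed unit disc, so $\int\log|\det\Omega|=\log\det\Omega_0$. Therefore
$$-\int\log\det(I-s\Phi^*\Phi)=\log\det(I+s\Lambda_0)\le s\operatorname{trace}\Lambda_0 .$$
Apply $-\log(1-t)\ge t+t^2/2$ to the eigenvalues of $s\Phi^*\Phi$.

(d) Let $P',C'$ correspond to $(Y',V')$ as in Lemma 1, and let $\Phi'$ be the closed loop of $C'$. For $v\in\mathbb R^n$, run this loop from $x(0)=\Omega_0v$ with $w(k)=s\Lambda_{k+1}v$. Its output is $z'=\Phi'\Omega v$.

The difference $z'-Zv$ lies in $\ker\mathcal M$, so it is orthogonal to $Zv$. Also $\|Zv\|_2^2=\langle\Lambda v,\Omega v\rangle=v^\top\Lambda_0v+s\|\Lambda v\|_2^2$. Summing (8) gives
$$|\Omega_0v|_{P'}^2\ge\|z'\|_2^2-s\|\mathcal S\Lambda v\|_2^2=\|z'-Zv\|_2^2+|\Omega_0v|_{Y^{-1}}^2 .$$
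Hence $Y'\preceq Y$. If equality holds, then $z'=Zv$ for all $v$. The zeroth coefficients then give $C'=C$, and so $V'=V$. ∎

*Proof of Lemma 5.* Let $\theta\le1/4$ and $p\in\{2,4,8\}$.

*Step 1: operator bounds.* Let $\|\Theta-\hat\Theta\|\le\epsilon$. Let $\Pi_\Theta$ be the orthogonal projection onto $\ker\mathcal M_\Theta$, and let $\mathcal M_\Theta^\dagger=\mathcal M_\Theta^*(\mathcal M_\Theta\mathcal M_\Theta^*)^{-1}$. The kernel is closed and invariant under multiplication by $\zeta$. By Facts 1 and 2, $\|\Pi_\Theta f\|_p\lesssim\|f\|_p$.

By Lemma 3, $\Theta$ has a stable closed loop $\Psi$ with $\|\Psi\|_\infty\le2g$. Since $\mathcal M_\Theta(\Psi f)=f$,
$$\mathcal M_\Theta^\dagger f=(I-\Pi_\Theta)(\Psi f),\qquad \mathcal M_\Theta^{\dagger*}f=\mathcal P_+\big(\Psi^*(I-\Pi_\Theta)f\big).$$
Both operators therefore have norm $\lesssim g$ on $\mathcal H_p$.

*Step 2: optimal closed loops.* We have $\Lambda_\Theta=\mathcal M_\Theta^{\dagger*}\Phi_\Theta$. By (9) with $s=0$, also $0\preceq\Phi_\Theta^*\Phi_\Theta\preceq\Lambda_\Theta+\Lambda_\Theta^*$. Thus
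$$\|\Phi_\Theta\|_{2p}^2\le2\|\Lambda_\Theta\|_p\lesssim g\|\Phi_\Theta\|_p .$$
Starting from (14) and iterating, we get
$$\|\Phi_\Theta\|_p\lesssim\nu_p,\qquad \|\Lambda_\Theta\|_p\lesssim g\nu_p .$$

*Step 3: their variation.* From now on $\mathcal M$ and $\Pi$ refer to $\hat\Theta$, and $\Lambda_\pm=\Lambda_{\Theta_\pm}$. We have
$$\mathcal M\Phi_\pm=I\pm\zeta\Delta\Phi_\pm,\qquad \Phi_\pm=\mathcal M^*\Lambda_\pm\mp\Delta^\top\mathcal S\Lambda_\pm .$$
Since $\mathcal M^\dagger\mathcal M+\Pi$ and $\mathcal M^{\dagger*}\mathcal M^*$ are identity operators and $\Pi\mathcal M^*=0$,
$$\begin{aligned}\Phi_\pm-\hat\Phi&=\pm\mathcal M^\dagger(\zeta\Delta\Phi_\pm)\mp\Pi(\Delta^\top\mathcal S\Lambda_\pm),\\ \Lambda_\pm-\hat\Lambda&=\mathcal M^{\dagger*}\big(\Phi_\pm-\hat\Phi\pm\Delta^\top\mathcal S\Lambda_\pm\big).\end{aligned} \tag{25}$$
Hence $\|\Phi_\pm-\hat\Phi\|_p\lesssim\theta\nu_p$ and $\|\Lambda_\pm-\hat\Lambda\|_2\lesssim g\theta h$. Adding the first line of (25) over the two signs gives
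$$\|\Phi_++\Phi_--2\hat\Phi\|_2\lesssim\theta\|\Phi_+-\Phi_-\|_2+\epsilon\|\Lambda_+-\Lambda_-\|_2\lesssim\theta^2h. \tag{26}$$
For $p=2,4$ we also obtain $\|H\|_p\lesssim\epsilon\nu_{2p}^2+\theta\nu_p\lesssim\theta\nu_p$.

*Step 4: the designed closed loop.* Let $\Lambda,Z,\Omega$ be the functions of Lemma 2 for $\hat\Theta$ and the value of $s$ in (12). They are bounded, and
$$Z=\hat\Phi+s\mathcal M^\dagger\Lambda,\qquad \Lambda=\mathcal M^{\dagger*}Z .$$
Since $sg^2\le4\theta^2$, Step 1 gives $\|Z\|_p\le\|\hat\Phi\|_p+c'\theta^2\|Z\|_p$. Choose $\theta_0\le1/4$ with $c'\theta_0^2\le1/2$. For $\theta\le\theta_0$ we then have $\|Z\|_p\lesssim\nu_p$ and $\|\Lambda\|_p\lesssim g\nu_p$.

By (9), $\|\Omega^{-1}\|_\infty\le1$, so $\|\overline\Phi\|_p\lesssim\nu_p$. The relation $\overline\Phi\Omega=Z$ gives $\overline\Phi-\hat\Phi=s\mathcal M^\dagger\Lambda-s\overline\Phi\Lambda$. Therefore
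$$\|\overline\Phi-\hat\Phi\|_p\lesssim sg^2\nu_p+sg\nu_{2p}^2\lesssim\theta^2\nu_p\qquad(p=2,4). \tag{27}$$

*Step 5: conclusion.* Iterating (18),
$$\Phi(\overline K,\Theta_+)=\overline\Phi+\zeta\overline\Phi\Delta\overline\Phi+\zeta^2\overline\Phi\Delta\overline\Phi\Delta\overline\Phi\,(I-\zeta\Delta\overline\Phi)^{-1}.$$
We estimate the three terms in the $2$-norm.

- By (26) and (27), the first differs from $\frac12(\Phi_++\Phi_-)$ by $\lesssim\theta^2h$.
- By Step 3 and (27), $\|\overline\Phi-\Phi_\pm\|_4\lesssim\theta\nu_4$. So the second differs from $\zeta\Phi_+\Delta\Phi_-$ by $\lesssim\epsilon\theta\nu_4^2=\theta^2h$.
- The third is $\lesssim\epsilon^2\nu_8^2\nu_4=\theta^2h$.

Since $\frac12(\Phi_++\Phi_-)+\zeta\Phi_+\Delta\Phi_-=\Phi_++H$, the last claim of the lemma follows. ∎
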